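\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{cor}[rem]{Corollary}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\begin{frontmatter}
\title{Worst-Case Relaxation Time for Smooth Dissipative Losses and the Minimax Rate of Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine the best guarantee that Langevin simulated annealing can give when the objective on $\R^d$ is only known to be $(m,b)$-dissipative and $M$-smooth.
Over all nondecreasing inverse temperatures, including those tuned to the horizon $t$, the minimax expected excess risk is
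$(1+o(1))\frac d2E_*\frac{\log\log t}{\log t}$.
Here $E_*=\frac{bm}{M}+\frac b2\log(\frac Mm-1)$ if $M\ge2m$, and $E_*=b(1-\frac mM)$ otherwise.
A single explicit schedule attains this rate at all large times.
The constant $E_*$ is the largest energy barrier in the class. It is logarithmic in $M/m$, whereas the bounds in use are linear.
Correspondingly, the worst-case relaxation time at inverse temperature $\beta$ is polynomial in $M/m$, with exact degree $(\beta b+d)/2-1$ when $\beta b+d\ge3$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A performance guarantee is most useful when it tells the user how to set the hyperparameters from the information at hand.
For simulated annealing (SA) the main hyperparameter is the cooling schedule.
The classical theory \cite{Hajek,CHS,HKS,Miclo} sets it from the depth of the energy landscape, but a user typically knows only a few regularity constants of the loss.

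Let $\ell(w;z)$ be a loss, $L(w)=E[\ell(w;z)]$ the expected loss, and $L_n(w)=\frac1n\sum_{i=1}^n\ell(w;z_i)$ the empirical loss of an IID sample.
For an objective $F$, such as $L_n$, and a nondecreasing inverse temperature $\gamma$, the SA is
\begin{align}\label{SA}
dZ_t=-\nabla F(Z_t)\,dt+\sqrt{2/\gamma(t)}\,dW_t,\qquad Z_0=x_0 .
\end{align}
Write $(\log)^k$ for the $k$-fold iterated logarithm.
Suzuki \cite{Suzuki} takes $\gamma(t)=(\log)^3(t)$ and $F=L_n$, and obtains at a time of order $t$ the bound
\begin{align}\label{previous}
E[L(Z)]-\min L\le C\left(\sqrt{\frac{\log(n+1)}{n}}+\frac1{(\log)^4(t)}\right).
\end{align}
The notable feature of (\ref{previous}) is that one schedule and one constant serve every $(m,b)$-dissipative and $M$-smooth loss.
We ask what the best guarantee of this kind is, and which schedule gives it.

Results for a fixed landscape do not answer this question.
They include optimal error exponents on finite spaces \cite{Catoni}, tail bounds based on the Eyring--Kramers law \cite{TZ}, and the time that logarithmic cooling needs to reach a given accuracy and confidence \cite{KM}.
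Their constants depend on the landscape, and we shall see that the hardest landscape changes with $t$.
Among results uniform over the class, the strongest we know come from the analysis at fixed temperature of Raginsky, Rakhlin and Telgarsky \cite{RRT} and its refinements, most recently \cite{NRRV}.
Tuning the temperature to the horizon in these results gives the order $\log\log t/\log t$.
The constant is at least linear in $\kappa=M/m$, because the bound on the relaxation time in \cite{RRT}, which rests on \cite{BBCG}, is exponential in $\kappa(\beta b+d)$.
Such a dependence looks natural, since on a bounded domain the exponent ``smoothness times squared diameter'' is sharp \cite{DA}.
We know of no lower bound showing that some other schedule cannot do better on the class.

Our first main result, Theorem \ref{Thm1}, shows that the exponential dependence on $\kappa$ is spurious.
The worst-case relaxation time is polynomial in $\kappa$, and we find both its degree and its exact exponential rate $E_*$ as $\beta\to\infty$.

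Our second main result, Theorem \ref{Thm2}, answers the question above, including the leading constant.
Its main part is a lower bound for every nondecreasing schedule, with no regularity assumed.
Given the schedule, we build a barrier that freezes the process while a wide, slightly suboptimal well still outweighs the narrow optimal one.

Several tools are borrowed.
Integrating dissipativity along rays goes back to Lemma 2 of \cite{RRT}, which is Lemma A.1 of \cite{Suzuki}.
Following the relative entropy along a schedule is the method of \cite{Miclo}, and the passage from the Poincar\'e to the logarithmic Sobolev inequality is in the spirit of \cite{CGW}.
Hiding a narrow well in a flat region is a familiar device in oracle lower bounds.

Section \ref{S2} states the results. Sections \ref{S3} and \ref{S4} prove the first and second main results, and the Appendix contains the auxiliary estimates.

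\section{Main Result}\label{S2}

We fix $d\ge1$, $0<m<M$ and $b>0$, and put $\kappa=M/m$.

\begin{assu}\label{Ass}
The function $F\in C^1(\R^d;\R)$ is $(m,b)$-dissipative and $M$-smooth, that is,
\[
\langle\nabla F(x),x\rangle\ge m|x|^2-b,\qquad|\nabla F(x)-\nabla F(y)|\le M|x-y|,\qquad x,y\in\R^d .
\]
\end{assu}

We denote the class of such functions by $\F=\F(m,b,M)$ and define
\begin{align}\label{Estar}
E_*=E_*(m,b,M)=\begin{cases}b\,(1-\kappa^{-1}),&1<\kappa\le2,\\[2pt] b\,\kappa^{-1}+\frac b2\log(\kappa-1),&\kappa\ge2.\end{cases}
\end{align}
We also fix $\gamma_0>0$ and $x_0\in\R^d$.
Unless stated otherwise, $c,C>0$ denote constants that depend only on $(m,b,M,d,\gamma_0,|x_0|)$ and may change from line to line.

Let $\pi_\beta\propto e^{-\beta F}dx$ be the Gibbs measure.
The relaxation time $\tau(\beta,F)$ is the inverse spectral gap of (\ref{SA}) with $\gamma\equiv\beta$. Equivalently, it is the least $\tau$ such that
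\[
\mathrm{Var}_{\pi_\beta}(u)\le\frac\tau\beta\int|\nabla u|^2d\pi_\beta\qquad\text{for all locally Lipschitz }u .
\]

\begin{thm}\label{Thm1}
For every $\beta\ge\gamma_0$,
\begin{align}\label{T1a}
c\,e^{\beta E_*}\le\sup_{F\in\F}\tau(\beta,F)\le C\beta^2e^{\beta E_*},
\end{align}
where $C$ is locally bounded in $(m,b,M)$ on $\{0<m<M,\ b>0\}$.
Moreover, there are absolute constants $c_0,C_0>0$ such that, whenever $\beta>0$ and $p:=\beta b+d\ge3$,
\begin{align}\label{T1b}
c_0^{\,p}\,(1+\kappa)^{p/2-1}\le m\sup_{F\in\F}\tau(\beta,F)\le C_0\,p^2(1+\kappa)^{p/2-1}.
\end{align}
\end{thm}

By Lemma \ref{LSI}, the relaxation time for relative entropy is also polynomial in $\kappa$.

To state the second result, let $\G$ be the set of nondecreasing functions $\gamma:[0,\infty)\to[\gamma_0,\infty)$.
With $Z$ given by (\ref{SA}), the worst-case excess risk of $\gamma\in\G$ is
\[
\mathcal R(\gamma,t)=\sup_{F\in\F}\big\{E[F(Z_t)]-\min F\big\}.
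\]
We single out the schedule
\[
\gamma_*(t)=\max\left\{\gamma_0,\ \frac{\log(e+t)-\sqrt{\log(e+t)}}{E_*}\right\}.
\]

\begin{thm}\label{Thm2}
Suppose that $\gamma\in\G$ is unbounded, that $\gamma(t)-\gamma(t/2)$ is bounded, and that $\gamma(t)\le\gamma_*(t)$ for large $t$. Then, as $t\to\infty$,
\begin{align}\label{T2a}
\mathcal R(\gamma,t)\le\frac{\frac d2\log\gamma(t)+O(1)}{\gamma(t)} .
\end{align}
Conversely, for each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $\gamma\in\G$ and $t>1$,
\begin{align}\label{T2b}
\mathcal R(\gamma,t)\ge\min\left\{c_\varepsilon,\ (1-\varepsilon)^3\,\frac d2\,\frac{\log\bar\beta}{\bar\beta}\right\},\qquad
\bar\beta=\max\left\{e,\ \min\left\{\gamma(t),\frac{\log t}{E_*}\right\}\right\}.
\end{align}
In particular,
\begin{align}\label{minimax}
\lim_{t\to\infty}\frac{\log t}{\log\log t}\,\inf_{\gamma\in\G}\mathcal R(\gamma,t)
=\lim_{t\to\infty}\frac{\log t}{\log\log t}\,\mathcal R(\gamma_*,t)=\frac d2E_* .
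\end{align}
\end{thm}

The last statement follows from the first two, because $\gamma_*$ is admissible in (\ref{T2a}) and $\log x/x$ decreases on $[e,\infty)$.
The infimum is taken separately for each $t$, so it includes constant temperatures tuned to the horizon.
Thus the time needed to guarantee an excess risk $\delta$ is $(1/\delta)^{(1+o(1))dE_*/(2\delta)}$ as $\delta\to0$.
For the schedule of \cite{Suzuki}, the theorem identifies the worst-case risk as $(1+o(1))\frac d2(\log)^4(t)/(\log)^3(t)$.

We return to the learning problem.
As in \cite{Suzuki}, put $T_0=0$ and $T_k=\sum_{j\le k}j^{-1}$, and let $\phi(t)$ be the largest $T_k\le t$.
The discretized SA $Z^\eta$ is defined by (\ref{SA}) with the drift $-\nabla F(Z^\eta_{\phi(t)})$.

\begin{cor}\label{Cor}
Suppose that $\ell(\cdot;z)\in\F$ for all $z$ and that $\ell(0;\cdot)$ is integrable. Take $F=L_n$ and $\gamma=\gamma_*$.
Then, for $Y=Z$ and for $Y=Z^\eta$, all $n$ and all $t\ge C$,
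\[
E[L(Y_t)]-\min L\le\frac C{\sqrt n}+E_*\,\frac{\frac d2\log\log t+C}{\log t}.
\]
\end{cor}

Losses that do not depend on $z$ show, by (\ref{minimax}), that no schedule in $\G$ improves the leading term in $t$ for $Y=Z$.

\begin{rem}
The lower bound concerns the state at time $t$, and the function that realizes it depends on $\gamma$ and $t$.
It does not cover reheating, state-dependent temperatures, or methods that return the best point visited, as in \cite{KM}.
We do not know whether (\ref{minimax}) remains true when non-monotone deterministic schedules are allowed.
\end{rem}

\section{Proof of Theorem \ref{Thm1}}\label{S3}

Smoothness controls $F$ on a small ball around the origin, and dissipativity controls it along the rays leaving that ball.
The next lemma combines the two. Here $p=\beta b+d$, with no restriction on its size.

\begin{lem}\label{Poinc}
Let $F\in\F$ and $r_0>0$. Let $\psi$ be continuous and satisfy $\langle\nabla F(r\theta),\theta\rangle\ge\psi(r)$ for $r\ge r_0$ and $|\theta|=1$. Put
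\[
v(r)=r^{d-1}\exp\Big(-\beta\int_{r_0}^r\psi\Big),\qquad
N=\frac{\int_{r_0}^\infty v}{r_0v(r_0)},\qquad
Q=\sup_{r>r_0}\int_r^\infty v\int_{r_0}^r\frac1v .
\]
Then
\[
\tau(\beta,F)/\beta\le8Q+r_0^2e^{\beta Mr_0^2/2}\{1+2(p+2)N\}.
\]
\end{lem}

\begin{proof}
Let $B=\{|x|\le r_0\}$, $P=r_0^2e^{\beta Mr_0^2/2}$ and $\mathcal E=\int|\nabla u|^2e^{-\beta F}$.
The function $F+M|x|^2/2$ is convex, and it exceeds $F$ by at most $Mr_0^2/2$ on $B$.
By Theorem \ref{Quoted}(1), there is therefore a constant $\bar u$ such that $h=u-\bar u$ satisfies $\int_Bh^2e^{-\beta F}\le P\mathcal E$.
The divergence theorem for the field $xh^2e^{-\beta F}$ and dissipativity give
\begin{align}\label{trace}
r_0\int_{\partial B}h^2e^{-\beta F}
&=\int_B\big\{(d-\beta\langle x,\nabla F\rangle)h^2+2h\langle x,\nabla u\rangle\big\}e^{-\beta F}\notag\\
&\le\int_B\big\{(p+1)h^2+r_0^2|\nabla u|^2\big\}e^{-\beta F}\le(p+2)P\mathcal E .
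\end{align}
Let $w_\theta(r)=r^{d-1}e^{-\beta F(r\theta)}$. The ratio $w_\theta/v$ is nonincreasing on $[r_0,\infty)$.
Hence the quantities $N$ and $Q$ formed with $w_\theta$ are at most those formed with $v$.
Using $h(r\theta)^2\le2\{h(r\theta)-h(r_0\theta)\}^2+2h(r_0\theta)^2$ and Theorem \ref{Quoted}(2), we obtain
\[
\int_{r_0}^\infty h(r\theta)^2w_\theta\,dr\le8Q\int_{r_0}^\infty|\nabla u(r\theta)|^2w_\theta\,dr+2Nr_0\,h(r_0\theta)^2w_\theta(r_0).
\]
Integrate over $\theta$, apply (\ref{trace}), and add the integral over $B$.
\end{proof}

\subsection{Proof of (\ref{T1a})}\label{S31}

Put $a=\sqrt{b(M-m)}/M$ and $a_1=\sqrt{b/(M-m)}$, so that $a<a_1$ and $Maa_1=b$. Define
\[
\psi(r)=\begin{cases}M(r-2a),&0\le r\le a_1,\\ mr-b/r,&r\ge a_1.\end{cases}
\]
The first piece is the tangent at $a_1$ to the concave function $mr-b/r$. Thus
\begin{align}\label{psi}
m\le\psi'\le M,\qquad mr-b/r\le\psi(r)\le M(r-2a).
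\end{align}
For $F\in\F$, the function $g(r)=\langle\nabla F(r\theta),\theta\rangle$ is $M$-Lipschitz and satisfies $g(r)\ge mr-b/r$.
For $r\le a_1$ this gives $g(r)\ge g(a_1)-M(a_1-r)\ge\psi(r)$. Hence $g\ge\psi$ everywhere.

Let $\rho\ge2a$ be the zero of $\psi$, and let $D=\int_a^\rho|\psi|$. We claim that
\begin{align}\label{depth}
Ma^2/2+D=E_* .
\end{align}
If $\kappa\le2$, then $\rho=2a$ and the left side equals $Ma^2=b(1-\kappa^{-1})$.
If $\kappa\ge2$, then $\rho=\sqrt{b/m}\ge a_1$ and the left side equals
\[
\frac{Ma^2}2+\Big(2b-\frac{3Ma^2}2-\frac{Ma_1^2}2\Big)+\Big(\frac b2\log(\kappa-1)-\frac b2+\frac{ma_1^2}2\Big)=b-Ma^2+\frac b2\log(\kappa-1).
\]
This proves (\ref{depth}).

We apply Lemma \ref{Poinc} with $r_0=a$.
For $r\ge a$ and $y\ge0$, (\ref{psi}) gives $\int_r^{r+y}\psi\ge-D+\frac m2(y-\rho)_+^2$. Therefore
\[
\frac{v(r+y)}{v(r)}\le e^{\beta D}q(y),\qquad q(y)=(1+y/a)^{d-1}e^{-\gamma_0m(y-\rho)_+^2/2}.
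\]
It follows that $N\le a^{-1}e^{\beta D}\int_0^\infty q$ and $Q\le e^{\beta D}\int_0^\infty yq(y)\,dy$.
With (\ref{depth}) we get the upper bound, and the constant is locally bounded in $(m,b,M)$.

For the lower bound, let $f:\R\to\R$ be the even function with
\begin{align}\label{profile}
f'(s)=-Ms\ \ (0\le s\le a),\qquad f'(s)=\psi(s)\ \ (s\ge a),\qquad f(\rho)=0 .
\end{align}
Since $\psi(a)=-Ma$, it is $M$-smooth. Since $f'\ge\psi$ on $[0,\infty)$, it is $(m,b)$-dissipative.
It decreases on $[0,\rho]$ from $f(0)=E_*$. By (\ref{psi}) and $\rho\ge2a$,
\begin{align}\label{fbounds}
f(s)\ge E_*-\frac M2s^2,\qquad f(s)\ge\frac m8(|s|-\rho)^2 .
\end{align}
Writing $x=(x_1,y)\in\R\times\R^{d-1}$, we have $f(x_1)+M|y|^2/2\in\F$.
Let $u$ be $\sqrt\beta x_1$ truncated to $[-1,1]$, which has mean zero. For $\beta\ge\rho^{-2}$,
\[
\int u^2e^{-\beta f}dx_1\ge\beta^{-1/2}e^{-M/2},\qquad\int|u'|^2e^{-\beta f}dx_1\le2\beta^{1/2}e^{M/2-\beta E_*},
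\]
so $\tau\ge\frac12e^{-M}e^{\beta E_*}$.
For $\beta<\rho^{-2}$ it suffices to take $F=m|x|^2/2$, for which $\tau=1/m$. \qed

\subsection{Proof of (\ref{T1b})}

All constants in this subsection are absolute.
We apply Lemma \ref{Poinc} with $\psi(r)=mr-b/r$ and $r_0^2=p/(\beta(M+m))$.
In the variable $s=r\sqrt{\beta m}$, the weight is proportional to $\bar v(s)=s^{p-1}e^{-s^2/2}$, and $r_0$ becomes $s_0=\sqrt{p/(1+\kappa)}$.
We have
\[
N\le\bar N:=\frac{\int_0^\infty\bar v}{s_0\bar v(s_0)}=2^{p/2-1}\Gamma(p/2)s_0^{-p}e^{s_0^2/2},\qquad
e^{\beta Mr_0^2/2}=e^{\kappa s_0^2/2}\le(1+\kappa)^{p/2}.
\]
By Stirling's formula,
\[
e^{\kappa s_0^2/2}\bar N=\tfrac12\Gamma(p/2)(2e/p)^{p/2}(1+\kappa)^{p/2}\le C(1+\kappa)^{p/2}.
\]
To bound $Q$, split the integral of $1/\bar v$ at $s_1=\sqrt{p-5/2}$.
For $s\le s_1$ we have $(s/\bar v)'\le-1/(2\bar v)$, so this part contributes at most $2s_0^2\bar N$ to $\beta mQ$.
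For $s\ge s_1$ we have $(\log\bar v)'\le3/(2s_1)\le3$ and $(\log\bar v)''\le-1$, so this part contributes at most $\int_0^\infty ye^{3y-y^2/2}dy$.
Altogether $m\tau\le Cp\,s_0^2(1+\kappa)^{p/2}+C$, which gives the upper bound.

For $\kappa<2$, the lower bound follows from $F=m|x|^2/2$. Let $\kappa\ge2$.
Fix a smooth even function $\chi:\R\to[0,1]$ with $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,\infty)$. For small $\epsilon>0$, set
\[
F(x)=\frac m2|x|^2+\epsilon M|x|^2-\chi\Big(\frac{x_1}{|x|}\Big)\Big\{\epsilon M|x|^2+\frac b2\log\Big(1+\frac{\epsilon M|x|^2}b\Big)\Big\}.
\]
Differentiation along rays shows that $F$ is $(m,b)$-dissipative.
For $j=0,1,2$, the $j$th derivative of $\chi(x_1/|x|)$ has operator norm at most $C|x|^{-j}$, and that of the expression in braces at most $C\epsilon M|x|^{2-j}$.
So $F$ is $(m+C\epsilon M)$-smooth, and $F\in\F$ for an absolute $\epsilon\in(0,1)$.

Let $r_*=(\beta M)^{-1/2}$, and let $u$ be $8x_1/(|x|+r_*)$ truncated to $[-1,1]$. Its mean is zero, and $|\nabla u|\le16/r_*$.
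Where $\nabla u\ne0$, either $|x|\le r_*$ or $|x_1|\le|x|/4$. In both cases $\beta F\ge\epsilon\beta M|x|^2-3/2$. Hence
\[
\int|\nabla u|^2e^{-\beta F}\le C\beta M\Big(\frac\pi{\epsilon\beta M}\Big)^{d/2}.
\]
Put $R=\sqrt{p/(\beta m)}$.
On the ball with center $\frac32Re_1$ and radius $R/4$, we have $u=1$, $\chi=1$ and $e^{-\beta F}\ge e^{-2p}(\epsilon\kappa)^{\beta b/2}$.
This ball contains a cube of side $R/(2\sqrt d)\ge(4\beta m)^{-1/2}$.
Taking the ratio of the two integrals gives $\tau\ge c^p\kappa^{p/2}/M$, as required. \qed

\section{Proof of Theorem \ref{Thm2}}\label{S4}

We normalize $\min F=0$. Let $\mu_t$ be the law of $Z_t$, and put $K_t(\beta)=\KL(\mu_t\,|\,\pi_\beta)$ and $\Lambda(\beta)=\int e^{-\beta F}$.
Both halves of the proof use Lemma \ref{Ent}, which follows $K_t$ along an arbitrary schedule in $\G$.

\subsection{Proof of (\ref{T2a})}\label{S41}

Let $\beta=\gamma(t/2)$ and $\beta'=\gamma(t)\le\gamma_*(t)$.
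By (\ref{T1a}) and Lemma \ref{LSI}, the entropy relaxation times at inverse temperatures in $[\beta,\beta']$ are at most
\[
T=C\beta'^3e^{\beta'E_*}\le C(\log t)^3\,t\,e^{-\sqrt{\log t}} .
\]
Parts (1) and (2) of Lemma \ref{Ent} give
\[
K_t(\beta')\le C\beta'e^{-t/(2T)}+C(\beta'-\beta)=O(1).
\]
By (\ref{DV}) and (\ref{Lambda}),
\[
(\beta'-\gamma_0)E[F(Z_t)]\le K_t(\beta')+\log\frac{\Lambda(\gamma_0)}{\Lambda(\beta')}\le\frac d2\log\beta'+O(1),
\]
uniformly in $F\in\F$. This proves (\ref{T2a}). \qed

\subsection{Proof of (\ref{T2b})}

In this subsection constants may also depend on $\varepsilon$, but never on $\gamma$ or $t$.

\paragraph{The landscapes}
Choose $m_1\in(m,M)$ and $b_1\in(0,b)$ such that
\[
E_1:=E_*(m_1,b_1,M)>E_0:=(1-\varepsilon)E_* .
\]
For $E\in[E_0,E_1]$, put $b_E=b_1E/E_1$.
Let $f$ be the profile (\ref{profile}) for the parameters $(m_1,b_E,M)$, with minima at $\pm\rho$. Then $f(0)=E$.

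For $0<r\le\lambda$, we insert a flat piece at each minimum of $f$:
\[
\tilde f(s)=\begin{cases}f(s),&|s|\le\rho,\\ f(\rho+(s-\rho-2\lambda)_+),&s\ge\rho,\\ f(\rho+(|s|-\rho-2r)_+),&s\le-\rho.\end{cases}
\]
Let $\delta=Mr^2/4$, and let $B_r$ be the ball of radius $r$ centered at $x_*=-(\rho+r)e_1$.
Define $\varphi(s)=\delta-Ms^2/2$ for $0\le s\le r/2$, and $\varphi(s)=\frac M2(r-s)_+^2$ for $s\ge r/2$. Our landscape is
\[
F_{E,\lambda,r}(x)=\delta+\tilde f(x_1)+\frac M2(|y|-\lambda)_+^2-\varphi(|x-x_*|),\qquad x=(x_1,y).
\]
Its minimum is $0$, and $F_{E,\lambda,r}\ge\delta$ outside $B_r$. In particular, $F_{E,\lambda,r}\ge\delta$ on $\{x_1\ge0\}$.

The second and third terms vanish on $B_r$, and the last term vanishes outside $B_r$.
So the Hessian has norm at most $M$ almost everywhere, and $F_{E,\lambda,r}$ is $M$-smooth.
Its gradient is within $4M\lambda$ of the gradient of $f(x_1)+M|y|^2/2$. Since $2|x|\le1+|x|^2$, for small $\lambda$ we have
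\begin{align}\label{class}
F_{E,\lambda,r}\in\F(m_1-2M\lambda,\ b_E+2M\lambda,\ M)\subset\F .
\end{align}
The constant (\ref{Estar}) of the smaller class is at most $E+C\lambda$.

\paragraph{Freezing}
Fix $\gamma\in\G$ and $t>1$. For an integer $k$, let $t_k$ be the length of the interval $\{u\in[0,t]:k\le\gamma(u)<k+1\}$.
Let $X$ be the first coordinate of the SA for $F_{E,\lambda,r}$.

\begin{lem}\label{Freeze}
For all sufficiently large integers $j$, the following holds. If $\gamma\ge j$ on $(s,t)$ and $0<\xi\le\rho$, then on the event $\{X_s\ge\xi\}$,
\[
P(X_t\le0\mid Z_s)\le C\sqrt j\,e^{-j(E-f(\xi))}+C\sum_{k\ge j}t_k\sqrt k\,e^{-kE}.
\]
\end{lem}

\begin{proof}
For $x\ge0$, define the $C^2$ functions
\[
h_k(x)=\int_{\min\{x,\rho\}}^\rho(e^{kf(z)}-1)\,dz,\qquad H_k=h_k/h_k(0).
\]
By (\ref{fbounds}), $h_k(0)\ge ck^{-1/2}e^{kE}$ for large $k$. Hence $H_j\le C\sqrt j\,e^{-j(E-f(\xi))}$ on $[\xi,\infty)$.
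For $k'>k$, the ratio $(e^{k'f}-1)/(e^{kf}-1)$ increases with $f$, and so it decreases on $[0,\rho)$. This gives $H_{k'}\le H_k$.

While $X>0$, it has drift $-\tilde f'(X)$. On $[0,\rho]$ we have $f'\le0$, so for $\gamma(u)\ge k$,
\[
-f'h_k'+\frac{h_k''}{\gamma(u)}=-f'+f'e^{kf}\Big(1-\frac k{\gamma(u)}\Big)\le|f'|\le C .
\]
On $[\rho,\infty)$ the function $h_k$ vanishes.
Stop $X$ when it reaches $0$, and apply It\^o's formula to $H_k(X)$ on each interval where $\lfloor\gamma\rfloor=k$.
The expectation grows by at most $Ct_k/h_k(0)$ on that interval, and it does not grow when $k$ increases.
Since $H_k\ge0$ and $H_k(0)=1$, the claim follows.
\end{proof}

\paragraph{Choice of the level}
Let $k_0\ge3$ be a large integer, depending only on the fixed parameters and $\varepsilon$, such that $1/\log k_0\le(E_1-E_0)/2$.
We call an integer $k\ge k_0$ \emph{long} if
\[
t_k\ge\exp\{k(E_0+1/\log k)\}.
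\]
The decreasing term $1/\log k$ will separate the last long level from the levels above it.

\paragraph{Case 1: a long level exists}
Let $\beta$ be the largest one. Then $\beta\le\gamma(t)$ and $\beta\le(\log t)/E_0$, so $\beta\le\bar\beta/(1-\varepsilon)$. Set
\begin{gather*}
\Delta=\frac1{4(\log\beta)^3},\qquad E=E_0+\frac1{\log\beta}-\Delta,\qquad\lambda=\frac1{(\log\beta)^4},\\
\delta=(1-\varepsilon)\frac d2\frac{\log\beta}\beta,\qquad r=2\sqrt{\delta/M},\qquad\beta'=\Big\lceil\beta+\frac\beta{\log\beta}\Big\rceil ,
\end{gather*}
and take $F=F_{E,\lambda,r}$.
The estimates below hold for all large $\beta$, uniformly in $\gamma$ and $t$, and we take $k_0$ large enough for them.
In particular, $E\in[E_0,E_1]$, $r\le\lambda$, and (\ref{class}) holds.

First we show that the process equilibrates at level $\beta$.
Let $s_0<s_1$ be the endpoints of the corresponding time interval, so that $s_1-s_0=t_\beta\ge e^{\beta(E+\Delta)}$.
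Apply (\ref{T1a}) and Lemma \ref{LSI} to the smaller class in (\ref{class}).
The entropy relaxation times on $[\beta,\beta+1]$ are then at most $T=C\beta^3e^{\beta(E+C\lambda)}$.
Since $\lambda=o(\Delta)$, we have $(t_\beta-1)/T\ge e^{\beta\Delta/2}$.
Lemma \ref{Ent}(1) at time $s_0+1$ and Lemma \ref{Ent}(2) on $(s_0+1,s_1)$ give $K_{s_1}(\beta+1)\le C$.

Next let $s_2=\min\{t,\inf\{u:\gamma(u)\ge\beta'\}\}$. On $(s_1,s_2)$ we have $\beta+1\le\gamma\le\beta'$.
Since $\beta'/(\beta+1)\le1+1/\log\beta$, Lemma \ref{Ent}(3) yields
\begin{align}\label{Kbound}
K_{s_2}(\beta')\le C .
\end{align}

At inverse temperature $\beta'$, the wide well carries almost all of the Gibbs measure.
To see this, let $A=\{x_1<\rho/2\}$ and $I=\int\exp\{-\beta'\frac M2(|y|-\lambda)_+^2\}\,dy\ge c\lambda^{d-1}$, with $I=1$ if $d=1$.
The flat piece on the right and (\ref{fbounds}) give
\[
\Lambda(\beta')\ge2\lambda Ie^{-\beta'\delta},\qquad
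\int_Ae^{-\beta'F}\le C(r+\beta^{-1/2})Ie^{-\beta'\delta}+Cr^d .
\]
As $\beta'\delta=(1-\varepsilon)\frac d2\log\beta+O(1)$, we obtain
\[
\pi_{\beta'}(A)\le C\,\frac{r+\beta^{-1/2}}\lambda+C\,\frac{r^d\beta^{(1-\varepsilon)d/2}}{\lambda^d}\le\beta^{-\varepsilon/4}.
\]
By (\ref{Kbound}) and (\ref{event}), $P(X_{s_2}<\rho/2)\le C/\log\beta$.

Finally, the process stays in that well after time $s_2$.
No level $k\ge\beta'$ is long, and $1/\log\beta-1/\log\beta'\ge2\Delta$. Hence $t_k\le e^{k(E-\Delta)}$ for all $k\ge\beta'$.
Also $E-f(\rho/2)\ge c$, uniformly in $E\in[E_0,E_1]$. Lemma \ref{Freeze} now gives
\[
P(X_t\le0)\le\frac C{\log\beta}+C\sqrt{\beta'}e^{-c\beta'}+C\sum_{k\ge\beta'}\sqrt k\,e^{-k\Delta}\le\varepsilon .
\]
Therefore
\[
\mathcal R(\gamma,t)\ge(1-\varepsilon)\delta=(1-\varepsilon)^2\frac d2\frac{\log\beta}\beta\ge(1-\varepsilon)^3\frac d2\frac{\log\bar\beta}{\bar\beta}.
\]

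\paragraph{Case 2: no level is long}
The class $\F$ is invariant under rotations, so we may assume $x_0=|x_0|e_1$.
Take $F=F_{E_1,\lambda,\lambda}$ with a fixed small $\lambda<\rho$.
The argument for (\ref{class}) shows that the translate $F(\cdot+\lambda e_1)$ also belongs to $\F$.
We may therefore run the SA for $F$ from $x_0+\lambda e_1$, so that $X_0\ge\lambda$.

For $k\ge k_0$ we have $t_k\le e^{k(E_0+E_1)/2}$.
Thus there is $j\ge k_0$, independent of $\gamma$ and $t$, for which the bound of Lemma \ref{Freeze} with $\xi=\lambda/2$ is at most $1/2$.
Let $s=\min\{t,\inf\{u:\gamma(u)\ge j\}\}$. It suffices to prove that $P(X_s\ge\lambda/2)\ge c$, since then $\mathcal R(\gamma,t)\ge c\delta/2=:c_\varepsilon$.

Suppose that $s\le1$.
The noise driving $X$ on $[0,1]$ is a Brownian motion run for a time at most $2/\gamma_0$, so it stays in $[-\lambda/8,\lambda/8]$ with probability at least $c$.
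The drift is nonnegative on $[0,\lambda]$. On this event, $X$ therefore cannot descend from $\lambda$ to $\lambda/2$ before time $1$.

Suppose that $s>1$. Then $\gamma_0\le\gamma<j$ on $(s-1,s)$, and $|Z_{s-1}|\le C$ with probability at least $1/2$ by (\ref{moment}).
Started from such a point, the process without drift ends in $\{x_1\ge\lambda/2\}$ with probability at least $c$.
By Girsanov's theorem, its law has relative entropy at most $C$ with respect to the law of the SA on this interval.
By (\ref{event}), the SA also ends in $\{x_1\ge\lambda/2\}$ with probability at least $c$.
This completes the proof of (\ref{T2b}). \qed

\subsection{Proof of Corollary \ref{Cor}}

The class $\F$ is convex, so $L_n\in\F$. Also $E[\min L_n]\le\min L$.
It suffices to bound $E[L_n(Y_t)-\min L_n]$ and $E[(L-L_n)(Y_t)]$.

For $Y=Z$, the first quantity is bounded by (\ref{T2a}).
For $Y=Z^\eta$, let $Z'$ solve (\ref{SA}) from $Z^\eta_s$ at time $s=\phi(t/2-1)$.
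Section \ref{S41} uses only the moment bound and the dynamics on $[t/2-1,t]$, so (\ref{T2a}) holds for $Z'$.
The steps after time $s$ have length at most $e^{2-t/2}$. By Girsanov's theorem and (\ref{moment}), given the sample,
\[
\KL(Z^\eta_t\,|\,Z'_t)\le\frac{M^2}4\int_s^t\gamma_*(u)E|Z^\eta_u-Z^\eta_{\phi(u)}|^2du\le Ct\gamma_*(t)e^{-t/2}.
\]
Pinsker's inequality and the fourth moments show that the expectations of $L_n-\min L_n$ at $Z^\eta_t$ and $Z_t'$ differ by at most $Ce^{-ct}$.

For the second quantity we use a standard chaining bound. Let $U(w)=(L-L_n)(w)-(L-L_n)(0)$.
On a ball of radius $R\ge1$, each loss is $CR$-Lipschitz by (\ref{growth}).
By Hoeffding's inequality and Dudley's bound \cite[Theorem 8.1.3]{Ver}, $E\sup_{|w|\le R}|U(w)|\le CR^2/\sqrt n$.
Summing over $R=2^j$ gives
\[
E\sup_w\frac{|U(w)|}{1+|w|^3}\le\frac C{\sqrt n}.
\]
Given the sample, $E|Y_t|^3\le C$ by (\ref{moment}). Since $(L-L_n)(0)$ has mean zero, $|E[(L-L_n)(Y_t)]|\le C/\sqrt n$. \qed

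\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Growth and moment bounds}

Let $F\in\F$ with $\min F=0$. Its minimizers lie in $\{|x|\le\sqrt{b/m}\}$.
Smoothness and integration of dissipativity from $x/\sqrt2$ to $x$ give
\begin{align}\label{growth}
|\nabla F(x)|\le M\big(|x|+\sqrt{b/m}\big),\qquad\frac m4|x|^2-\frac b2\log2\le F(x)\le\frac M2\big(|x|+\sqrt{b/m}\big)^2 .
\end{align}
The lower bound here, and the quadratic upper bound around a minimizer, yield
\begin{align}\label{Lambda}
(2\pi/(\beta M))^{d/2}\le\Lambda(\beta)\le C,\qquad\beta\ge\gamma_0/2 .
\end{align}
For every measurable $\gamma\ge\gamma_0$, the usual Lyapunov estimates give
\begin{align}\label{moment}
\sup_{t\ge0}E|Z_t|^4\le C,\qquad\sup_{t\ge0}E|Z^\eta_t|^4\le C .
\end{align}
The first follows from It\^o's formula. The second follows from $|x-\eta\nabla F(x)|^2\le(1-m\eta)|x|^2+C\eta$, which holds for all steps $\eta\le m/(2M^2)$. See Lemmas A.10 and A.11 in \cite{Suzuki}.

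\subsection{Relative entropy along a schedule}

We use the Donsker--Varadhan inequality and its consequence for an event $A$:
\begin{gather}
\mu(g)\le\KL(\mu\,|\,\nu)+\log\nu(e^g),\label{DV}\\
\mu(A)\log(1/\nu(A))\le\KL(\mu\,|\,\nu)+\log2.\label{event}
\end{gather}

\begin{lem}\label{LSI}
Let $F\in\F$ and $\gamma\equiv\beta$. For any initial law, $K_t(\beta)\le e^{-t/T_\beta}K_0(\beta)$, where
\[
T_\beta=3\kappa/m+2\kappa(\beta b+d)\,\tau(\beta,F).
\]
\end{lem}

We refer to $T_\beta$ as the entropy relaxation time.

\begin{proof}
Let $p=\beta b+d$. Let $u$ be smooth and compactly supported, with $\mu=u^2\pi_\beta$ a probability measure.
Put $I=4\int|\nabla u|^2d\pi_\beta$ and $S=\int|x|^2d\mu$. Integration by parts gives
\[
\beta mS-p\le\int(\beta\langle x,\nabla F\rangle-d)\,d\mu=2\int u\langle x,\nabla u\rangle\,d\pi_\beta\le\sqrt{SI}.
\]
So $S\le2p/(\beta m)+I/(\beta m)^2$. Similarly $\int|x|^2d\pi_\beta\le p/(\beta m)$.
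Hence the Wasserstein distance $W=W_2(\mu,\pi_\beta)$ satisfies $W^2\le6p/(\beta m)+2I/(\beta m)^2$.
If $F$ is $C^2$, Theorem \ref{Quoted}(3) gives
\[
\KL(\mu\,|\,\pi_\beta)\le\beta MW^2+\frac I{2\beta M}\le6\kappa p+\frac{3\kappa}{\beta m}I .
\]
The resulting inequality extends to all $F\in\F$, because symmetric mollifications of $F$ are $M$-smooth, are $(m,b+o(1))$-dissipative, and converge uniformly.
Theorem \ref{Quoted}(4) now yields the logarithmic Sobolev inequality $\KL(\mu\,|\,\pi_\beta)\le T_\beta I/\beta$.
This implies the stated decay \cite[Theorem 5.2.1]{BGL}.
\end{proof}

\begin{lem}\label{Ent}
Let $F\in\F$, $\gamma\in\G$, $\gamma_0\le\beta\le\beta'$ and $0\le s\le t$.
\begin{itemize}
\item[(1)] If $t\ge1$ and $\gamma\le\beta'$ on $(t-1,t)$, then $K_t(\beta)\le C\beta'$.
\item[(2)] If $\beta\le\gamma\le\beta'$ on $(s,t)$, and $T$ bounds the entropy relaxation times on $[\beta,\beta']$, then
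\[
K_t(\beta')\le e^{-(t-s)/T}K_s(\beta)+C(\beta'-\beta).
\]
\item[(3)] If $\beta\le\gamma\le\beta'$ on $(s,t)$, then, with $J=C\log(2+\beta')$,
\[
K_t(\beta')+J\le(\beta'/\beta)^2\{K_s(\beta)+J\}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(1) Given $Z_{t-1}$, the process without drift has at time $t$ a Gaussian density bounded by $(\beta'/4\pi)^{d/2}$.
By Girsanov's theorem, the conditional law of $Z_t$ has relative entropy at most $\frac{\beta'}4\int_{t-1}^tE[|\nabla F(Z_u)|^2\mid Z_{t-1}]\,du$ with respect to this Gaussian.
Convexity of $x\log x$, (\ref{growth}) and (\ref{moment}) then give $\int\mu_t\log\mu_t\le C\beta'$.
The claim follows from
\begin{align}\label{Kformula}
K_t(\beta)=\int\mu_t\log\mu_t+\beta\mu_t(F)+\log\Lambda(\beta).
\end{align}

(2), (3) We may assume $K_s(\beta)<\infty$. Suppose first that $\gamma$ is a step function on $(s,t)$.
Follow the relative entropy with respect to the current Gibbs measure, starting from $\pi_\beta$ and ending with $\pi_{\beta'}$.
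Between jumps it decays as in Lemma \ref{LSI}.
At a jump from $\beta_1$ to $\beta_2$ at time $u$, it increases by at most $(\beta_2-\beta_1)\mu_u(F)$, by (\ref{Kformula}) and the monotonicity of $\Lambda$.
Since $\mu_u(F)\le C$, part (2) follows.

For (3), we use (\ref{DV}) and (\ref{Lambda}) to get
\[
\frac{\beta_1}2\mu_u(F)\le K_u(\beta_1)+\log\frac{\Lambda(\beta_1/2)}{\Lambda(\beta_1)}\le K_u(\beta_1)+J .
\]
So the jump multiplies $K+J$ by at most $1+2(\beta_2/\beta_1-1)\le(\beta_2/\beta_1)^2$. These factors telescope.

A general $\gamma$ is, on $(s,t)$, an almost everywhere limit of nondecreasing step functions with values in $[\beta,\beta']$.
The corresponding solutions started from $Z_s$ converge to $Z_t$ in $L^2$ by Gronwall's lemma.
Lower semicontinuity of the relative entropy completes the proof.
\end{proof}

\subsection{Results on functional inequalities}

\begin{thm}\label{Quoted}
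The following known results are used above.
\begin{itemize}
\item[(1)] \cite{PW,FNT} A probability measure $\nu$ with a log-concave density on a convex domain of diameter $D$ satisfies $\mathrm{Var}_\nu(u)\le(D/\pi)^2\int|\nabla u|^2d\nu$.
\item[(2)] \cite{Muck} If $w>0$ on $[r_0,\infty)$ and $g$ is absolutely continuous with $g(r_0)=0$, then
\[
\int_{r_0}^\infty g^2w\le4\Big(\sup_{r>r_0}\int_r^\infty w\int_{r_0}^r\frac1w\Big)\int_{r_0}^\infty|g'|^2w .
\]
\item[(3)] \cite{OV} Let $\nu=e^{-V}dx$ and $\mu=u^2\nu$ be probability measures with finite second moments, where $V\in C^2$ and $\nabla^2V\ge-A$. With $I=4\int|\nabla u|^2d\nu$,
\[
\KL(\mu\,|\,\nu)\le W_2(\mu,\nu)\sqrt I+\frac A2W_2(\mu,\nu)^2 .
\]
\item[(4)] \cite[Proposition 5.1.3]{BGL} If $\mathrm{Ent}_\nu(u^2)\le A\int|\nabla u|^2d\nu+B\int u^2d\nu$ and $\mathrm{Var}_\nu(u)\le P\int|\nabla u|^2d\nu$ for all $u$, then $\mathrm{Ent}_\nu(u^2)\le\{A+(B+2)P\}\int|\nabla u|^2d\nu$.
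\end{itemize}
\end{thm}

\end{document}
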